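# The worst-case cost of decreasing step sizes in the LMS algorithm with finite-memory observations

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous considérons l'algorithme LMS à pas déterministes dans $[0,1]$, pour des observations stationnaires bornées de mémoire $M\ge2$, en dimension fixée au moins égale à 2, le filtre optimal étant borné. Avec des pas décroissants et une moyenne convexe quelconque des itérés, la meilleure erreur excédentaire garantie après $n$ observations est d'ordre $(M/n)^{2/3}$. Des pas oscillants donnent l'ordre $M/n$.

ABSTRACT. — We consider the LMS algorithm with deterministic steps in $[0,1]$, driven by bounded stationary observations of memory $M\ge2$, in a fixed dimension at least 2 and with a bounded optimum filter. Let $\lambda$ be the smallest eigenvalue of the covariance matrix. We construct sources on which every non-increasing step sequence needs order $M\lambda^{-3/2}$ observations to halve the initial error, whatever convex average of the iterates is used. This order is sharp, while oscillating steps need only order $M\lambda^{-1}$. Uniformly in $\lambda$, the best excess error that non-increasing steps guarantee after $n$ observations has order $(M/n)^{2/3}$, against $1/n$ for independent observations. We also determine, up to absolute constants, how this guarantee depends on the dimension and on the total upward variation allowed to the steps. Finally, non-increasing steps keep the algorithm bounded in quadratic mean, uniformly over the sources, if and only if they are $O(n^{-1/3})$.

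## I. INTRODUCTION

The subject of this paper is the speed that can be guaranteed for the stochastic gradient (LMS) algorithm

$$h_{j+1}=h_j+\mu_j(a_j-h_j^\top X_j)X_j;\qquad h_1=0;\qquad a_j\in\mathbb R;\quad X_j\in\mathbb R^N, \tag{1}$$

when the stationary sequence $(a_j,X_j)$ has a finite memory $M$. The optimum vector $h_*$ and the excess error $\mathcal E$ are defined by

$$R=E(X_jX_j^\top),\qquad Rh_*=E(a_jX_j),\qquad \mathcal E(h)=(h-h_*)^\top R(h-h_*). \tag{2}$$

Thus $\mathcal E(h)$ is the amount by which $E(a_j-h^\top X_j)^2$ exceeds its minimum. After $n$ observations we allow any estimate

$$\hat h=\sum_{j=1}^{n+1}p_jh_j;\qquad p_j\ge0;\qquad \sum_jp_j=1, \tag{3}$$

with deterministic weights. This includes the last iterate and the uniform, tail and exponential averages.

Eweda and Macchi [1] proved that, for $\mu_j=d_1/(j+d_2)$, finite memory and suitable moments imply almost-sure and quadratic mean (q. m.) convergence. They need no barrier to confine $h_j$ and no linear model relating $a_j$ to $X_j$. Their estimates contain unspecified constants that depend on the source. We ask how far such a theorem can be made quantitative, even if the decreasing steps and the weights are chosen in the best possible way.

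For independent observations, Bach and Moulines [2] showed that a constant step with averaging gives $E\mathcal E(\hat h)=O(N/n)$, however small $\lambda=\lambda_{\min}(R)$ may be. For dependent observations, the general theory of convex problems gives a rate of order $(M/n)^{1/2}$ [3].

It is also known that dependence creates a bias of the order of the step. Florian and Feuer [4] exhibited a bias in a two-tap filter, and Huo, Chen and Xie [5] expanded it in powers of a constant step. The closest work to ours is that of Bresler, Jain, Nagaraj, Netrapalli and Wu [6] on Markov observations. They prove that a constant step can leave a permanent bias, that no method avoids a loss proportional to the mixing time, and that discarding observations attains this limit up to logarithms. In our notation, their time scale for forgetting the initial error is $M/\lambda$.

For a fixed source, decreasing steps remove the bias asymptotically. Lauand and Meyn [7] show that, with steps $j^{-\rho}$, the averaged estimate has q. m. error $O(\max(\mu_n^2,1/n))$, which is optimal when $1/2<\rho<1$. Finite-time bounds that depend on the conditioning are given in [8, 9]. These results leave open whether well-chosen decreasing steps lose only the unavoidable factor $M$.

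We show that they lose more. Their time scale is $M\lambda^{-3/2}$ and their uniform rate is $(M/n)^{2/3}$. The lower bounds apply to all non-increasing sequences in $[0,1]$ at once, including those tuned with full knowledge of the source and of $n$, and we prove matching upper bounds. To our knowledge neither exponent has been established before for this problem. The examples have bounded data, so stronger moment assumptions cannot exclude them.

## II. THEOREMS

A *source* is a strictly stationary sequence $(a_j,X_j)_{j\in\mathbb Z}$. We denote by $\mathcal C(M,N)$ the class of sources in dimension $N$ such that

$$\{(a_j,X_j):j\le k\}\ \text{ is independent of }\ \{(a_j,X_j):j\ge k+M\}\ \text{ for every }k, \tag{A.1}$$

$$|a_j|\le1,\qquad |X_j|\le1,\qquad R\text{ is invertible},\qquad |h_*|\le1. \tag{A.2}$$

The case $M=1$ is independence. Unless otherwise stated, **the steps are deterministic and belong to $[0,1]$**. We put

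$$T=\frac nM,\qquad V(\mu)=\sum_{j=2}^n(\mu_j-\mu_{j-1})^+ . \tag{4}$$

Non-increasing steps are those with $V(\mu)=0$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

THEOREM 1. — (i) *Let $M\ge2$ and $0<\lambda\le10^{-4}$. There is a finite-valued source in $\mathcal C(M,2)$, with $\lambda_{\min}(R)=\lambda$ and $|h_*|=1$, such that whenever*

$$T^{2/3}+V(\mu)\le\frac1{200\lambda}, \tag{5}$$

*every estimate* (3) *satisfies*

$$|E\hat h-h_*|\ge\tfrac12,\qquad E\mathcal E(\hat h)\ge\tfrac14\lambda. \tag{6}$$

*For $M=2$ one can take $X_j=(x_j,x_{j-1})$, with $x_j$ independent and two-valued.*

(ii) *Consider any source in $\mathcal C(M,N)$ and let $\lambda=\lambda_{\min}(R)$. If $T\lambda^{3/2}\ge1$, the constant step $T^{-1/3}/(50M)$ gives*

$$E|h_{n+1}-h_*|^2\le CN\,(T\lambda^{3/2})^{-1/3}.$$

*If $T\ge1$, the steps equal to 1 at the multiples of $M$ and to 0 elsewhere give, with suitable weights,*

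$$E|\hat h-h_*|^2\le CN\,(T\lambda)^{-1}.$$

To state the uniform rate, define

$$\mathcal R(n,M,N,V)=\inf_{p,\ \mu:\,V(\mu)\le V}\ \ \sup_{\mathcal C(M,N)}E\mathcal E(\hat h).$$

THEOREM 2. — *For all $n\ge M\ge2$, $N\ge2$ and $V\ge0$,*

$$\mathcal R(n,M,N,V)\asymp\min\Big(\frac NT,\frac1{\sqrt T}\Big)+\frac1{T^{2/3}+V}. \tag{7}$$

*For $M=1$ the same formula holds without its last term.*

The case $M=1$ is essentially known [2, 10] and is included for comparison. The first term of (7) is the statistical cost of having about $T$ independent observations. The second is the cost of restricting the steps.

For fixed $N$ and $V=0$, the exponent therefore falls from $1$ to $2/3$ as soon as two consecutive observations may be dependent. A monotone stretch of steps contributes at most 1 to $V(\mu)$. Hence neither a warm-up nor $O(T^{2/3})$ restarts improve the order, and the rate $1/T$ requires a number of oscillations of order $T$.

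The next result concerns the absence of a barrier.

THEOREM 3. — *Let $M,N\ge2$ and $1\ge\mu_1\ge\mu_2\ge\dots\ge0$. Then*

$$\sup_n\ \sup_{\mathcal C(M,N)}E|h_n|^2<\infty\quad\Longleftrightarrow\quad\mu_n=O(n^{-1/3}). \tag{8}$$

*For $M=1$ the supremum is finite for all steps in $[0,1]$.*

The worst source in Theorem 2 depends on $n$. In infinite dimension, one source serves for every $n$, up to a logarithmic factor.

THEOREM 4. — *There is a source of memory 2 with $X_j\in\ell^2$, which satisfies the bounds in* (A.2) *and has $R$ injective, such that for all $n\ge2$, all non-increasing steps in $[0,1]$ and all weights* (3),

$$E\mathcal E(\hat h)\ge c\,n^{-2/3}(\log n)^{-2}.$$

*On this source the steps $0,1,0,1,\dots$ give $E\mathcal E(\hat h)\le Cn^{-1}\log n$ with suitable weights. So does the constant step 1 on independent observations with the same marginal law.*

The value 1 of the bound on the steps is a normalization. Dividing $a_j$ and $X_j$ by $\sqrt{\bar\mu}$ has the same effect on (1) as dividing the steps by $\bar\mu$. Hence Theorem 2 holds for steps in $[0,\bar\mu]$, $\bar\mu\ge1$, with constants depending on $\bar\mu$. For $M=2$, the source of section IV.2 even satisfies (6) for all non-negative steps that obey (5) and $\mu_1\le1/(200\lambda)$.

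## III. PRACTICAL APPLICATIONS

The first application is a two-tap echo canceller whose reference signal has a constant offset. Let the data $\zeta_j=\pm1$ be independent and symmetric, let $0<\varepsilon\le1/4$, and put

$$x_j=\frac{1+\varepsilon\zeta_j}2,\qquad X_j=(x_j,x_{j-1}),\qquad a_j=\frac{(1-\varepsilon)\zeta_j+(1+\varepsilon)\zeta_{j-1}-\varepsilon}{2\sqrt2}. \tag{9}$$

This is the sliding-window source of Theorem 1, with $\lambda=\varepsilon^2/4$. As $\varepsilon\to0$, every non-increasing sequence of steps in $[0,1]$ needs order $\varepsilon^{-3}$ symbols to halve the tap error. Adapting on every second symbol and averaging needs only order $\varepsilon^{-2}$. A designer could of course remove this particular offset. The example shows that a transversal structure and independent binary data do not by themselves prevent the loss.

The second application is tap drift, which is known to occur under insufficient excitation [11]. With a constant step $\mu\in(0,1]$, an analysis that treats the observations (9) as independent predicts $E|h_n-h_*|^2\le18$ for all $n$ and $\varepsilon$, by Lemma 4 below. In fact, for each large $n$ there is an $\varepsilon$ for which this error is at least $cn\mu^3$, by (27). Linear growth in $n$ is the fastest possible for any bounded data, by (17).

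## IV. PROOF OF THE THEOREMS

### IV.1. Notations

We write

$$v_j=h_j-h_*,\qquad e_j=a_j-h_*^\top X_j,\qquad r_j=e_j-v_j^\top X_j,\qquad S_j=\sum_{i=1}^j\mu_i.$$

Then $v_{j+1}=v_j+\mu_jr_jX_j$, $|e_j|\le2$, $E(e_jX_j)=0$ and $\operatorname{tr}R\le1$. For $j\le0$ we set $\mu_j=0$ and $v_j=v_1$. The observations up to time $k$ generate the $\sigma$-field $\mathcal F_k$, and $\|Z\|=(E|Z|^2)^{1/2}$.

To build sources of memory $M$, we take independent uniform variables $U_i$ and let $\tau(j)$ be the index of the smallest of $U_{j-M+1},\dots,U_j$. This is the window-minimum device of [12]. Two windows have the same minimizer exactly when the minimum over their union lies in their intersection. Therefore

$$P(\tau(j)=\tau(j+l))=\frac{M-l}{M+l},\qquad0\le l\le M. \tag{10}$$

All our examples have $|X_j|^2\le4/5$, so they can be *padded* to a larger dimension. To do so, append to $X_j$ independent symmetric signs multiplied by a small $\iota>0$. This preserves (A.1) and (A.2) and appends zeros to $h_*$. For fixed $n$, steps and weights, the errors tend to those of the original source as $\iota\to0$. Our lower bounds on suprema over sources thus pass to larger dimensions.

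### IV.2. Basic idea of the proof

Let $\zeta_j$ be independent symmetric signs, let $0<\varepsilon\le1$, and take

$$X_j=\tfrac12(1,\varepsilon\zeta_{j-1}),\qquad e_j=\tfrac12\zeta_j,\qquad h_*=(0,1),\qquad\lambda=\varepsilon^2/4.$$

Write $v_j=(w_j,-y_j)$. The first tap retains a trace of the latest noise sample, since (1) gives $E(\zeta_{j-1}w_j)=\mu_{j-1}/4$. That same sample is the next input of the second tap. Consequently $\Phi_j=\varepsilon Ey_j$ satisfies exactly, for arbitrary steps,

$$\Phi_{j+1}=(1-\lambda\mu_j)\Phi_j+\lambda\mu_j\,\frac{\mu_{j-1}}4,\qquad\Phi_1=2\sqrt\lambda. \tag{11}$$

The mechanism resembles the bias of an autoregression fitted with an estimated intercept [13].

A step can help to bring $\Phi_j$ below $\Phi_1$ only if the *preceding* step is $O(\sqrt\lambda)$. When the steps decrease, the useful steps after the first are then themselves $O(\sqrt\lambda)$. Their sum must reach order $1/\lambda$, which takes order $\lambda^{-3/2}$ iterations. A large step preceded by a zero step escapes this restriction, but it contributes to $V(\mu)$.

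With memory $M$, the preceding step should be replaced by the sum of about $M$ preceding steps. The equations for the means are then no longer closed. We deal with this by constructing a source for which all the additional terms have the same sign.

The proof has five steps:

- a deterministic lemma on recursions such as (11) (step 1);
- the construction of the sources (step 2);
- upper bounds that do not depend on the conditioning (step 3);
- the deduction of Theorems 1, 2 and 4 (step 4);
- the proof of Theorem 3 (step 5).

### IV.3. Proof of the theorems

**Step 1.** — For $M\ge2$ put $m=\lfloor M/2\rfloor\ge M/3$ and $\nu_j=\mu_{j-m}+\dots+\mu_{j-1}$.

LEMMA 1. — *Let $0<\lambda\le10^{-4}$, and let non-negative steps satisfy* (5) *and $\mu_1\le1/(200\lambda)$. Suppose that*

$$0<\Phi_1\le\sqrt{8\lambda},\qquad\Phi_{j+1}=(1-\lambda\mu_j)\Phi_j+\lambda\mu_j\beta_j,\qquad\beta_j\ge\tfrac1{30}\min(1,\nu_j). \tag{12}$$

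*Then $\Phi_j\ge\Phi_1/2$ for $1\le j\le n+1$.*

The condition on $\mu_1$ is automatic for steps in $[0,1]$. The lemma applies in particular to (11), which proves the last remark of section II.

*Proof.* We have $\lambda\mu_j\le\lambda(\mu_1+V(\mu))\le1/100$. Put $\delta=30\Phi_1\le85\sqrt\lambda<1$, and let $J$ be the set of $j\in\{1,\dots,n\}$ with $\nu_j<\delta$. Always $\beta_j\ge0$, and $\beta_j\ge\Phi_1$ when $j\notin J$. Induction gives

$$\Phi_j\ge\Phi_1\prod_{i\in J,\ i<j}(1-\lambda\mu_i)\ge\Phi_1\Big(1-\lambda\sum_{i\in J}\mu_i\Big).$$

Divide $\{1,\dots,n\}$ into $\lceil n/m\rceil$ intervals of at most $m$ indices. In an interval that meets $J$, let $l$ be the last index belonging to $J$. The earlier steps of this interval have sum at most $\nu_l<\delta$. Also $\mu_{l-1}\le\nu_l$, so that $\mu_l\le\delta+(\mu_l-\mu_{l-1})^+$. Summing over the intervals,

$$\sum_{i\in J}\mu_i\le2\delta\lceil n/m\rceil+\mu_1+V(\mu)\le6\delta T+2+\mu_1+V(\mu).$$

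By (5), $\lambda$ times the right-hand side is at most $510\cdot200^{-3/2}+2\lambda+1/100<1/2$. ∎

**Step 2.** — Let $\sigma_i$ be independent symmetric signs, independent of the $U_i$, and put $g_j=\sigma_{\tau(j)}$. Given the $U_i$, any product of the $g_j$, with repetitions allowed, has expectation 0 or 1. Together with (10), this gives

$$E(g_{j_1}\cdots g_{j_l})\ge0;\qquad E(g_ig_j)\ge\tfrac13\quad\text{if }|i-j|\le m. \tag{13}$$

We shall use this positivity in the manner of Griffiths' first inequality for ferromagnets [14].

Take finitely or countably many numbers $q_k>0$, $k\ge1$, with sum $1/2$. Take $0<\lambda_k\le q_k/4$ and put $\varepsilon_k=2\sqrt{\lambda_k/q_k}\le1$. Let the labels $L_j$ be independent of each other and of the $U_i$ and $\sigma_i$, with $P(L_j=0)=1/2$ and $P(L_j=k)=q_k$. With $\zeta_j^k=g_j\mathbf 1\{L_j=k\}$, define

$$X_j=\tfrac12(1,\varepsilon_1\zeta_j^1,\varepsilon_2\zeta_j^2,\dots),\qquad h_*=(0,\sqrt{2q_1},\sqrt{2q_2},\dots),\qquad a_j=h_*^\top X_j+\tfrac12\zeta_j^0. \tag{14}$$

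The label decides whether the persistent sign $g_j$ appears in the noise or in one of the weak inputs.

The observation at time $j$ is a function of $L_j$ and of the pairs $(U_i,\sigma_i)$ with $j-M<i\le j$. Hence the source is stationary and (A.1) holds. The $\zeta_j^k$ are centered, and $\zeta_j^k\zeta_j^l=0$ for $k\ne l$. Therefore $R=\operatorname{diag}(1/4,\lambda_1,\lambda_2,\dots)$ and $h_*$ is the optimum vector. Moreover $|X_j|^2\le1/2$, $|a_j|\le1/2$ and $|h_*|=1$.

LEMMA 2.a. — *For the source* (14), *write $v_j=(w_j,-y_j^1,-y_j^2,\dots)$. For each $k\ge1$, the sequence $\Phi_j=\varepsilon_kEy_j^k$ satisfies* (12) *with $\lambda=\lambda_k$.*

*Proof.* Initially $w_1=0$ and $y_1^k=\sqrt{2q_k}$, so $\Phi_1=\sqrt{8\lambda_k}$. The algorithm reads

$$\begin{aligned}
w_{j+1}&=\Big(1-\frac{\mu_j}4\Big)w_j+\frac{\mu_j}4\Big(\zeta_j^0+\sum_{k\ge1}\varepsilon_k\zeta_j^ky_j^k\Big),\\
y_{j+1}^k&=\Big(1-\frac{\mu_j}4\varepsilon_k^2\mathbf 1\{L_j=k\}\Big)y_j^k+\frac{\mu_j}4\varepsilon_k\zeta_j^kw_j .
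\end{aligned}\tag{15}$$

The label $L_j$ is independent of $(g_j,v_j)$. Taking expectations in the second line gives the recursion in (12), with $\beta_j=E(g_jw_j)$.

Now fix the labels. By induction on (15), $w_j$ and all the $y_j^k$ are polynomials in $g_1,\dots,g_{j-1}$ with non-negative coefficients. Thus (13) implies $E(g_j\zeta_i^ky_i^k)\ge0$ for all $i,j,k$. Solve the first line of (15) for $w_j$, multiply by $g_j$, take expectations and discard these non-negative terms. This gives

$$\beta_j\ge\frac12\sum_{i<j}\frac{\mu_i}4\prod_{i<l<j}\Big(1-\frac{\mu_l}4\Big)E(g_ig_j)\ge\frac16\Big[1-\prod_{i=j-m}^{j-1}\Big(1-\frac{\mu_i}4\Big)\Big].$$

The bracket is at least $1-e^{-\nu_j/4}\ge\frac15\min(1,\nu_j)$. ∎

LEMMA 2.b. — *The source* (9) *belongs to $\mathcal C(2,2)$. The vector $u=(1,-1)/\sqrt2$ is an eigenvector of $R$ for its smallest eigenvalue $\lambda=\varepsilon^2/4$, and $h_*=-u$. The sequence $\Phi_j=\varepsilon E(u^\top v_j)$ satisfies* (12) *with $\nu_j=\mu_{j-1}$.*

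Lemma 2.b is proved in Appendix I.

**Step 3.** — For any source in $\mathcal C(M,N)$, write

$$v_{j+1}=(I-\mu_jR)v_j+\mu_j\xi_j,\qquad\xi_j=r_jX_j+Rv_j. \tag{16}$$

Since $\mu_j|X_j|^2\le1$, we have the classical energy inequality

$$|v_{j+1}|^2\le|v_j|^2+\mu_j(2r_je_j-r_j^2)\le|v_j|^2+\mu_je_j^2.$$

Therefore, on every trajectory,

$$|v_{j+1}|^2\le1+4S_j,\qquad|r_j|\le3+2\sqrt{S_j}. \tag{17}$$

We split $\xi_j=b_j+\eta_j$, where $b_j=E(\xi_j\mid\mathcal F_{j-2M})$, and introduce

$$\gamma_j=\sum_{i=j-2M+1}^{j-1}\mu_i,\qquad\kappa_j=\max_{i\le j}\sup_{|u|=1}\|u^\top v_i\|,\qquad\rho_j=\max_{i\le j}\|R^{1/2}v_i\|.$$

Since $\operatorname{tr}R\le1$, we have $\rho_j\le\kappa_j$.

LEMMA 3. — *For all deterministic vectors $u_j$,*

$$\Big\|\sum_ju_j^\top\eta_j\Big\|^2\le2M\sum_j\|u_j^\top\xi_j\|^2. \tag{18}$$

*If $\gamma_j(3+2\sqrt{S_j})\le D$, then for every deterministic $u$,*

$$\|u^\top\xi_j\|\le(2+D+2\kappa_j)\,|R^{1/2}u|,\qquad\|R^{-1/2}b_j\|\le2\gamma_j(2+D+\rho_j). \tag{19}$$

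The proof is in Appendix II. To apply the lemma, put

$$\bar h=\frac{h_2+\dots+h_{n+1}}n,\qquad N_R(s)=\sum_\lambda\min(1,s\lambda)\le\min(N,s),$$

where the sum runs over the eigenvalues of $R$ with multiplicity.

LEMMA 4. — (a) *If $M=1$, then $\kappa_j\le3$ for all $j$ and all steps in $[0,1]$. For a constant step $\mu\in(0,1]$,*

$$E\mathcal E(\bar h)\le C\Big(\frac1{\mu n}+\frac{N_R(\mu n)}n\Big). \tag{20}$$

*These statements also hold in $\ell^2$ with $R$ injective.*

(b) *If $T\ge1$ and the step is constant with $0<M\mu\le T^{-1/3}/50$, then*

$$E\mathcal E(\bar h)\le C\Big(\frac1{\mu n}+\frac{N_R(\mu n)}T+(M\mu)^2\Big). \tag{21}$$

*Moreover, for every unit eigenvector $u$ of $R$, with eigenvalue $\lambda$,*

$$\|u^\top v_{n+1}\|\le e^{-\lambda\mu n}+9\sqrt{2M\mu}+24M\mu/\sqrt\lambda. \tag{22}$$

Part (a) is a form of the result of [2], which we prove for completeness.

*Proof.* We first show that in both cases, for $j\le n$,

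$$\|u^\top\xi_j\|\le9|R^{1/2}u|,\qquad\|R^{-1/2}b_j\|\le24M\mu, \tag{23}$$

and that $b_j=0$ in case (a).

In case (a), write $v_j=W_j+H_j$, where

$$H_1=0,\qquad H_{j+1}=(I-\mu_jX_jX_j^\top)H_j+\mu_je_jX_j.$$

Then $W_j$ is the image of $v_1$ under a product of contractions, so $|W_j|\le1$. By independence $EH_j=0$, and the cross terms vanish in the covariance recursion. If $E(H_jH_j^\top)\preceq4I$, it follows that

$$E(H_{j+1}H_{j+1}^\top)\preceq4(I-2\mu_jR+\mu_j^2R)+4\mu_j^2R\preceq4I.$$

Hence $\kappa_j\le3$. The independence of $v_j$ and $(a_j,X_j)$ also gives $E(\xi_j\mid\mathcal F_{j-1})=0$ and $\|u^\top\xi_j\|\le(2+2\kappa_j)|R^{1/2}u|$. This proves (23) in case (a).

In case (b), $M\mu\le1/50$ and $M\mu\sqrt{\mu n}\le50^{-3/2}$. Since $\gamma_j\le2M\mu$, Lemma 3 applies with $D=1$ for $j\le n$. It gives (23) as long as $\kappa_j\le3$, and we have $\kappa_1\le1$.

Suppose that $\kappa_j\le3$ for some $j\le n$. Let $G=I-\mu R$, let $|u|=1$ and put $u_i=G^{j-i}u$. By (16),

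$$u^\top v_{j+1}=u^\top G^jv_1+\mu\sum_{i=1}^ju_i^\top(\eta_i+b_i). \tag{24}$$

Diagonalizing $R$ shows that $\mu\sum_i|R^{1/2}u_i|^2\le1$, and hence that $\mu\sum_i|R^{1/2}u_i|\le\sqrt{\mu n}$. By (18) and (23),

$$\|u^\top v_{j+1}\|\le1+9\sqrt{2M\mu}+24M\mu\sqrt{\mu n}\le1+\tfrac95+24\cdot50^{-3/2}<3.$$

This completes the induction and proves (23). If $u$ is an eigenvector, then $\mu\sum_i|R^{1/2}u_i|\le\lambda^{-1/2}$, so (24) also yields (22).

Finally, averaging the solution of (16) gives, with $Q_i=I-G^{n-i+1}$,

$$R^{1/2}(\bar h-h_*)=\frac1nR^{1/2}\sum_{l=1}^nG^lv_1+\frac1n\sum_{i=1}^nQ_iR^{-1/2}\eta_i+\frac1n\sum_{i=1}^nQ_iR^{-1/2}b_i.$$

The squared norm of the first term is at most $\sup_\lambda\lambda\min(1,(\lambda\mu n)^{-1})^2\le1/(\mu n)$. On an eigenvector of $R$, the matrix $Q_i$ acts as a number in $[0,\min(1,\lambda\mu n)]$. Applying (18) and (23) along each eigenvector bounds the second moment of the second term by $162MN_R(\mu n)/n$. The third term has norm at most $24M\mu$, and vanishes in case (a). This proves (20) and (21). In case (a) the computation is made one eigenvector at a time, so it remains valid in $\ell^2$. ∎

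**Step 4.** — *Proof of Theorem 1.* For (i), use (14) with the single value $q_1=1/2$ and with $\lambda_1=\lambda$. For the sliding window, use (9) with $\varepsilon=2\sqrt\lambda$. In both cases $v_1$ is a unit eigenvector for $\lambda$. Lemmas 1, 2.a and 2.b give $E(v_1^\top v_j)\ge1/2$ for every $j\le n+1$. Hence $v_1^\top(E\hat h-h_*)\ge1/2$, and Jensen's inequality gives (6).

For the first bound in (ii), put $A=T\lambda^{3/2}$, so that $1\le A\le T$. For every eigenvector, the right-hand side of (22) is at most

$$e^{-A^{2/3}/50}+2A^{-1/6}+A^{-1/3}\le CA^{-1/6}.$$

It remains to square this and sum over an orthonormal basis of eigenvectors.

For the second bound we discard observations, as in [6]. Use a step $\mu\in(0,1]$ at the times $M,2M,\dots,n'M$, where $n'=\lfloor T\rfloor\ge T/2$, and zero elsewhere. The observations used are independent. By (20), the average of the $n'$ updated iterates satisfies

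$$E\mathcal E(\hat h)\le C\Big(\frac1{\mu n'}+\frac{N_R(\mu n')}{n'}\Big),\qquad\text{and}\qquad V(\mu)\le\mu n'. \tag{25}$$

Take $\mu=1$ and use $|h-h_*|^2\le\mathcal E(h)/\lambda$.

*Proof of Theorem 2.* Let $M\ge2$. Theorem 1(i) with $\lambda=10^{-4}/(T^{2/3}+V)$, followed by padding, gives $\mathcal R\ge c/(T^{2/3}+V)$. Appendix III shows that, for all $n\ge M\ge1$,

$$\mathcal R(n,M,N,V)\ge c\min(N/T,\ T^{-1/2}). \tag{26}$$

Together these give the lower bound in (7).

For the upper bound we have three admissible choices:

- The constant step with $M\mu=T^{-1/2}/50$ gives $CT^{-1/2}$, by (21) and $N_R(s)\le s$.
- The constant step with $M\mu=T^{-1/3}/50$ gives $C(N/T+T^{-2/3})$, by (21).
- If $V>0$, the choice $\mu=\min(1,V/n')$ in (25) gives $C(N/T+1/V)$.

The smallest of these bounds is at most a constant times the right-hand side of (7). For $M=1$, combine (26) with (20) for $\mu=1$ and for $\mu=n^{-1/2}$.

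*Proof of Theorem 4.* Use (14) with $M=2$, $q_k=1/(2k(k+1))$ and $\lambda_k=10^{-4}4^{-k}$. Given $n\ge2$, let $k\ge1$ be the least integer with $4^k\ge n^{2/3}$. Non-increasing steps satisfy (5) with $\lambda=\lambda_k$. By Lemmas 1 and 2.a, $Ey_j^k\ge\frac12\sqrt{2q_k}$ for $j\le n+1$. Therefore

$$E\mathcal E(\hat h)\ge\tfrac12\lambda_kq_k\ge c\,n^{-2/3}(\log n)^{-2}.$$

For this source $N_R(s)\le C\log(1+s)$ when $s\ge1$. The two upper bounds follow from (25) and (20) with $\mu=1$.

**Step 5.** — *Proof of Theorem 3.* The case $M=1$ is contained in Lemma 4(a), which gives $E|v_n|^2\le9N$.

*i) Necessity.* Suppose that $(n-1)\mu_n\ge64$, and take the source (9) with $\lambda=\varepsilon^2/4=1/((n-1)\mu_n)$. By Lemma 2.b and the monotonicity of the steps, $\Phi_2\ge0$ and $\beta_j\ge\mu_n/30$ for $2\le j\le n$. Hence

$$\Phi_{n+1}\ge\frac{\mu_n}{30}\Big[1-\prod_{j=2}^n(1-\lambda\mu_j)\Big]\ge\frac{\mu_n}{60},$$

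and so

$$E|v_{n+1}|^2\ge\frac{\Phi_{n+1}^2}{4\lambda}\ge\frac{(n-1)\mu_n^3}{14400}. \tag{27}$$

If $n\mu_n^3$ is unbounded, then (27) applies and tends to infinity along a subsequence. Padding and the inclusion $\mathcal C(2,N)\subset\mathcal C(M,N)$ show that the supremum in (8) is infinite.

*ii) Sufficiency.* Let $\mu_j\le Bj^{-1/3}$. In this part $C$ may depend on $B,M,N$, but not on the source. We have $S_j\le Cj^{2/3}$ and $\gamma_j\le Cj^{-1/3}$, so Lemma 3 applies for all $j$ with $D\le C$. Also, (17) gives

$$1+\rho_j\le1+\kappa_j\le Cj^{1/3}. \tag{28}$$

Fix $n$ and a unit eigenvector $u$ of $R$, with eigenvalue $\lambda$. The numbers

$$\omega_j=\lambda\mu_j\prod_{j<l\le n}(1-\lambda\mu_l),\qquad1\le j\le n,$$

are non-negative and have sum at most 1. Solving (16) along $u$ and applying Lemma 3, we obtain

$$\|u^\top v_{n+1}\|\le1+C\Big(\sum_j\omega_j\mu_j(1+\kappa_j)^2\Big)^{1/2}+\frac C{\sqrt\lambda}\sum_j\omega_jj^{-1/3}(1+\rho_j). \tag{29}$$

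By (28), $\mu_j(1+\kappa_j)\le C$, so the first two terms are at most $C\sqrt{1+\kappa_n}$. By (28) again, the last sum is at most $C$. Multiplying (29) by $\sqrt\lambda\le1$ and summing over a basis of eigenvectors gives $\|R^{1/2}v_{n+1}\|\le C\sqrt{1+\kappa_n}$. Since $\kappa_n$ is non-decreasing,

$$\rho_n\le C\sqrt{1+\kappa_n}\qquad\text{for all }n. \tag{30}$$

Next, splitting the sum at $j=\lambda^{-3/2}$ gives

$$\sum_j\omega_jj^{-1/3}\le\lambda B\sum_{j\le\lambda^{-3/2}}j^{-2/3}+\sqrt\lambda\le(3B+1)\sqrt\lambda.$$

Inserting this bound and (30) into (29), and summing over the eigenvectors, we get $\|v_{n+1}\|\le C\sqrt{1+\kappa_n}$. Thus $\kappa_{n+1}\le C\sqrt{1+\kappa_{n+1}}$. This bounds $\kappa_n$, and therefore $E|h_n|^2$, uniformly in $n$ and in the source. ∎

## V. CONCLUSION

Under finite memory, the decreasing-step algorithm converges as it does under independence, but its worst-case speed is different. For bounded sources in a fixed dimension $N\ge2$, no choice of non-increasing steps in $[0,1]$ and no convex averaging can improve the theorem of [1] beyond the time scale $M\lambda^{-3/2}$ or the uniform rate $(M/n)^{2/3}$. A constant step adapted to the horizon attains both. Formula (7) gives the gain obtained by letting the steps oscillate.

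The lower bounds concern the recursion (1) with deterministic steps and non-negative weights. We make no claim about data-dependent steps, momentum, or extrapolation with weights of both signs.

## APPENDIX I

*(Proof of Lemma 2.b)*

Put $s_j=(\zeta_j+\zeta_{j-1})/2$ and $t_j=(\zeta_j-\zeta_{j-1})/2$. Then

$$s_jt_j=0,\qquad s_j^2=\tfrac12(1+\zeta_j\zeta_{j-1}),\qquad t_j^2=\tfrac12(1-\zeta_j\zeta_{j-1}).$$

In the orthonormal basis formed by $(1,1)/\sqrt2$ and $u$, the source is

$$X_j=\frac{(1+\varepsilon s_j,\ \varepsilon t_j)}{\sqrt2},\qquad a_j=\frac{s_j-\varepsilon/2-\varepsilon t_j}{\sqrt2}.$$

Hence $R=\operatorname{diag}(1/2+\varepsilon^2/4,\ \varepsilon^2/4)$. The variable $(s_j-\varepsilon/2)/\sqrt2$ is orthogonal to both components of $X_j$. It is therefore $e_j$, and $h_*=-u$. The memory is 2, $|X_j|^2\le25/32$ and $|a_j|\le1$.

Write $v_j=(w_j,y_j)$ in this basis, so that $(w_1,y_1)=(0,1)$. The algorithm becomes

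$$\begin{aligned}
w_{j+1}&=w_j+\tfrac12\mu_j\big[(s_j-\varepsilon/2)(1+\varepsilon s_j)-(1+\varepsilon s_j)^2w_j-\varepsilon t_jy_j\big],\\
y_{j+1}&=y_j-\tfrac12\mu_j\big[\varepsilon^2t_j/2+\varepsilon t_jw_j+\varepsilon^2t_j^2y_j\big].
\end{aligned}\tag{I.1}$$

As in exact analyses of short filters such as [4], we close the equations by adding mixed moments. Let

$$A_j=Ew_j,\qquad\beta_j=E(\zeta_{j-1}w_j),\qquad\Phi_j=\varepsilon Ey_j,\qquad Z_j=\varepsilon E(\zeta_{j-1}y_j).$$

The sign $\zeta_j$ is independent of $(\zeta_{j-1},w_j,y_j)$. Taking expectations in (I.1), both directly and after multiplication by $\zeta_j$, gives

$$\begin{aligned}
A_{j+1}&=\big[1-\tfrac12\mu_j(1+\varepsilon^2/2)\big]A_j+\tfrac12\mu_j(Z_j/2-\varepsilon\beta_j),\\
\beta_{j+1}&=\tfrac12\mu_j\big[1/2-\varepsilon^2/4-\varepsilon A_j-\varepsilon^2\beta_j/2-\Phi_j/2\big],\\
\Phi_{j+1}&=(1-\lambda\mu_j)\Phi_j+\lambda\mu_j\beta_j,\\
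Z_{j+1}&=\lambda\mu_j(Z_j-A_j-\varepsilon/2).
\end{aligned}\tag{I.2}$$

We claim that for all $j\ge1$,

$$|A_j|\le\tfrac14,\qquad|Z_j|\le\tfrac14,\qquad0\le\beta_j\le\tfrac12,\qquad0\le\Phi_j\le\tfrac12. \tag{I.3}$$

This holds for $j=1$, where $A_1=Z_1=\beta_1=0$ and $\Phi_1=\varepsilon\le1/4$. Assume that it holds for $j$.

- Since $|Z_j/2-\varepsilon\beta_j|\le1/4$, we have $|A_{j+1}|\le1/4$.
- The bracket in the equation for $\beta_{j+1}$ lies in $[5/32,\,9/16]$. Hence $5\mu_j/64\le\beta_{j+1}\le1/2$.
- The number $\Phi_{j+1}$ is a convex combination of $\Phi_j$ and $\beta_j$.
- Since $\lambda\le1/64$, we have $|Z_{j+1}|\le1/4$.

This proves (I.3), together with $\beta_j\ge\mu_{j-1}/30$. As $\Phi_1=2\sqrt\lambda$, all the conditions (12) hold. ∎

## APPENDIX II

*(Proof of Lemma 3)*

The variable $\eta_j$ is $\mathcal F_j$-measurable, and $E(\eta_j\mid\mathcal F_{j-2M})=0$. The terms $u_j^\top\eta_j$ whose indices lie in one residue class modulo $2M$ are thus orthogonal. Moreover $\|u_j^\top\eta_j\|\le\|u_j^\top\xi_j\|$. The Schwarz inequality over the $2M$ classes gives (18).

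Now fix $j$, and put $\mathcal G=\mathcal F_{j-2M}$ and $\tilde v=v_{j-2M+1}$. The vector $\tilde v$ is $\mathcal G$-measurable, and the observations of index at least $j-M$ are independent of $\mathcal G$. By (17) and the hypothesis, $|v_k-\tilde v|\le D$ for $j-2M<k\le j$. Therefore

$$|r_k|\le2+D+|X_k^\top\tilde v|,\qquad j-M<k\le j. \tag{II.1}$$

Since $X_j$ and $\tilde v$ are independent and $|X_j|\le1$,

$$E\big[(u^\top X_j)^2(X_j^\top\tilde v)^2\big]\le\kappa_j^2\,u^\top Ru.$$

Also $\|u^\top Rv_j\|\le\kappa_j|Ru|\le\kappa_j|R^{1/2}u|$. Together with (II.1) for $k=j$, these bounds prove the first inequality in (19).

For the second, put $\Delta=v_j-v_{j-M+1}$ and write

$$\xi_j=e_jX_j-(X_jX_j^\top-R)v_{j-M+1}-(X_jX_j^\top-R)\Delta.$$

The first two terms have zero conditional expectation given $\mathcal F_{j-M}$, and hence given $\mathcal G$. The conditional Schwarz inequality yields

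$$|u^\top b_j|\le E\big[(|u^\top X_j|+|Ru|)\,|\Delta|\ \big|\ \mathcal G\big]\le2|R^{1/2}u|\,E(|\Delta|^2\mid\mathcal G)^{1/2}. \tag{II.2}$$

We have $|\Delta|\le\sum_{k=j-M+1}^{j-1}\mu_k|r_k|$. For these $k$, independence gives $E[(X_k^\top\tilde v)^2\mid\mathcal G]=|R^{1/2}\tilde v|^2$. By (II.1) and the conditional Minkowski inequality,

$$E(|\Delta|^2\mid\mathcal G)^{1/2}\le\gamma_j\big(2+D+|R^{1/2}\tilde v|\big).$$

Almost surely, (II.2) holds for a countable dense set of vectors $u$, and hence for all $u$. Thus

$$|R^{-1/2}b_j|\le2\gamma_j\big(2+D+|R^{1/2}\tilde v|\big).$$

Taking $L^2$ norms completes the proof. ∎

## APPENDIX III

*(Proof of the bound (26))*

We use Assouad's method [15]. Related bounds appear in [10] for independent data and in [6] for Markov data. Put

$$K=\min(N,\lfloor\sqrt T\rfloor),\qquad\alpha^2=\frac K{18T}.$$

For $s\in\{-1,1\}^K$, take independent pairs $(I_i,\chi_i)$, independent of the $U_i$. Here $I_i$ is uniform on $\{1,\dots,K\}$, and $\chi_i=\pm1$ with $E(\chi_i\mid I_i=k)=\alpha s_k$. With $f_1,\dots,f_K$ the canonical basis of $\mathbb R^K$, set

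$$X_j=\tfrac12f_{I_{\tau(j)}},\qquad a_j=\tfrac12\chi_{\tau(j)}.$$

Then $R$ is $1/(4K)$ times the identity, $h_*=\alpha s$, and $|h_*|^2\le1/18$. The source belongs to $\mathcal C(M,K)$.

By (10), the expected number of distinct values among $\tau(1),\dots,\tau(n)$ is at most $1+2(n-1)/(M+1)\le3T$. Suppose that $s$ and $s'$ differ only in coordinate $k$. The Kullback–Leibler divergence between the two laws of one pair is

$$\frac\alpha K\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}K.$$

Revealing the indices $\tau(j)$ can only increase the divergence between the two laws of the $n$ observations. That divergence is therefore at most $9T\alpha^2/K=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Regard the sign of the $k$-th coordinate of $\hat h$ as a test between $s$ and $s'$. Its two error probabilities have sum at least $1/2$, and an error costs at least $\alpha^2$ in squared distance. Averaging over $s$ and summing over $k$,

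$$\max_sE\mathcal E(\hat h)\ge\frac1{4K}\cdot K\cdot\frac{\alpha^2}4=\frac K{288T}\ge\frac1{576}\min\Big(\frac NT,\frac1{\sqrt T}\Big).$$

Padding to dimension $N$ gives (26). ∎
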